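# The Exact Growth Law of Trajectory Length in Deep Hard Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghu et al. (2017) proved an exponential lower bound on the expected length of a curve passed through a random deep network. For hard tanh networks of width $k$ and depth $d$, we determine both this expectation and the limiting distribution of the length. There are three main results.

1. *The expected length has an exact base.* It is asymptotic to an explicit multiple of $\rho_k^d$, with a relative error that does not accumulate with depth. We compute $\rho_k$ through order $1/k$.
2. *Without biases, length is deterministic up to depth $k^2$.* In the chaotic phase, the length in a single network is asymptotic to its mean precisely when $d=o(k^2)$. With biases the threshold is $d=o(k)$. At either threshold the limit is log-normal, with an explicit variance.
3. *Typical growth is slower than expected growth.* We find the gap between the two rates, up to depths exponential in $k$.

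## 1 Introduction

One way to measure the expressivity of a network is to ask how much it stretches a curve of inputs. Raghu et al. (2017) introduced this measure, *trajectory length*. Their Theorem 3 bounds its expectation from below by the $d$-th power of a base, for ReLU and hard tanh networks. For hard tanh the base is a constant multiple of

$$
\frac{\sigma_w\sqrt k}{\sqrt{\sigma_w^2+\sigma_b^2+k\sqrt{\sigma_w^2+\sigma_b^2}}},\tag{*}
$$

where $\sigma_w$ and $\sigma_b$ are the scales of the weights and biases.

The ReLU half of that theorem has since been sharpened. Price and Tanner (2019) extended it to sparse and non-Gaussian weights. Hanin, Jeong and Rolnick (2021) computed the expected length, bounded its higher moments, and showed that it does not grow at the standard initialization. Their calculation uses a special feature of ReLU: the stretch at a point is distributed as a product of independent factors (see also Hanin and Nica, 2020). This fails for hard tanh, where the chance of saturation depends on the previous layer.

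For bounded activations, Poole et al. (2016) found the growth rate at infinite width and identified a *chaotic phase* in which lengths grow. Also at infinite width, Di Lillo et al. (2025, 2026) computed expected volumes of level sets and proved limit theorems for functionals of the output. Finite-width corrections at a fixed number of inputs are studied by Roberts et al. (2021) and Hanin (2022), and their effect on the edge of chaos by Caesar (2026).

These results leave two questions open. First, a constant factor in (\*) becomes an exponential factor in the length, so we need the true base at finite width. Second, an exponentially large mean may come from rare networks, so we need the length in a typical network. The second question depends on the joint behavior of all points of the curve.

**Our contributions: the mean and the distribution of length.** We answer both questions for hard tanh.

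1. *A bound for every width.* Theorem 1 replaces (\*) by an explicit base with an asymptotically sharp constant.
2. *The exact mean.* For large width, Theorem 2 gives matching upper and lower bounds at unlimited depth. It covers straight lines, which Raghu et al. exclude.
3. *The law of the length.* Theorem 3, our main result, gives the concentration threshold, the limit law and the typical growth rate throughout the chaotic phase.
4. *Transitions.* Corollary 1 shows that expected transitions are proportional to expected length, without a saturation assumption.

Several ideas come from earlier work. Splitting a velocity into parallel and perpendicular parts follows Raghu et al., and the variance and correlation maps are those of Poole et al. Normalized length appears as a martingale in the study of isotropic stochastic flows (Baxendale and Harris, 1986). Controlling the logarithm of a martingale by the overlap of two sampled points is a method from directed polymers (Carmona and Hu, 2002; Comets, Shiga and Yoshida, 2003).

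## 2 Trajectory Length

Let $\phi(h)=\max(-1,\min(1,h))$. The network is

$$
z^{(0)}=x\in\mathbb R^m,\qquad z^{(d+1)}=\phi(W^{(d)}z^{(d)}+b^{(d)})\in\mathbb R^k .
$$

All parameters are independent. Weights are $\mathcal N(0,\sigma_w^2/\text{fan-in})$ with $\sigma_w>0$, and biases are $\mathcal N(0,\sigma_b^2)$.

**Definition.** A *trajectory* is a continuous curve $x:[0,1]\to\mathbb R^m$ with finitely many $C^1$ pieces and speed bounded away from zero. If $\sigma_b=0$, it must avoid the origin. Its length in layer $d$ is $l_d=\int_0^1|\frac{d}{dt}z^{(d)}(x(t))|\,dt$.

Throughout, $\xi,\eta,\eta_1,\eta_2,\dots$ are independent standard normals, and

$$
p(q)=\mathbb P(q\xi^2<1),\qquad Q(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt q\,\xi)^2 .
$$

### 2.1 A Bound for Every Width

**Theorem 1** (*Explicit Lower Bound*). Suppose $|x(t)|^2\le m$ for all $t$. Let $l_\perp$ be the integral of the norm of the component of $\dot x(t)$ perpendicular to $x(t)$. Let $n\sim\mathrm{Bin}(k,\bar p)$ be independent of the $\eta_i$, where $\bar p=p(\sigma_w^2+\sigma_b^2)$. For all $k\ge2$ and $d\ge1$,

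$$
\mathbb E\,l_d\ge\sqrt{k/m}\;\Gamma^d\,l_\perp,\qquad 
\Gamma=\Big(1-\frac1k\Big)\frac{\sigma_w}{\sqrt k}\,\mathbb E\sqrt{\eta_1^2+\dots+\eta_n^2}.
$$

The last expectation is at least $\sqrt{2/\pi}\,\mathbb E\sqrt n\ge\sqrt{2/\pi}\,k\bar p/\sqrt{1+k\bar p}$. This recovers (\*) when $\sigma_w^2+\sigma_b^2\ge1$, the range used in its proof.

As $k\to\infty$ and then $\sigma_w\to\infty$, we have $\Gamma\sim(2/\pi)^{1/4}\sqrt{\sigma_w}$, which is sharp by Theorem 2. In the same limit, the explicit base in the proof of Raghu et al. is half as large.

### 2.2 The Expected Length

If $\sigma_b=0$ and $\sigma_w\le1$, expected length cannot grow, because $\phi$ is 1-Lipschitz. From now on assume $\sigma_b>0$ or $\sigma_w>1$. Then $Q$ has a unique positive fixed point $q_*$. Put

$$
p_*=p(q_*),\qquad \chi=\sigma_w^2p_*,\qquad \kappa=Q'(q_*)<\min(1,\chi),\qquad H=\frac{\chi-\kappa}{2\chi(1-\kappa)} .
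$$

The effect of one neuron on the eventual stretch is described by the centered function

$$
\psi(\xi,\eta)=\frac12\Big(\frac{\eta^2\,\mathbf 1\{q_*\xi^2<1\}}{p_*}-1\Big)-\frac H2\Big(\frac{\sigma_b^2+\sigma_w^2\phi(\sqrt{q_*}\xi)^2}{q_*}-1\Big).
$$

The first term is immediate stretching. The second accounts for saturation in later layers. Finally, let

$$
B=\frac{(\log p)''(q_*)-HQ''(q_*)/q_*}{1-\kappa^2},
$$

$$
A=\frac{\mathbb E\psi^2}{2}-\frac{3-p_*}{4p_*}+\frac{B\sigma_w^4}{4}\operatorname{Var}\!\big(\phi(\sqrt{q_*}\xi)^2\big)-\frac{\kappa(\chi-\kappa)}{2p_*(\chi-\kappa^2)} .
$$

Constants $C,c>0$ and $\theta\in(0,1)$, and implied constants, may depend on $\sigma_w,\sigma_b$ and the fixed trajectory. They never depend on $k$ or $d$.

**Theorem 2** (*Exact Growth of the Mean*). There are numbers $\rho_k$, independent of the trajectory, such that for all sufficiently large $k$ and **all** $d\ge1$,

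$$
\mathbb E\,l_d=\sqrt k\,\Lambda(x)\,\rho_k^{\,d}\,\big(1+O(\theta^d+k^{-1/2})\big),\qquad 
\rho_k=\sqrt\chi\,\Big(1+\frac Ak+O(k^{-3/2})\Big).
$$

Here $\Lambda(x)>0$ is the weighted length of $x$ defined in (3) in the Appendix. It does not depend on $k$ or $d$.

### 2.3 The Length in a Single Network

The chaotic phase is $\chi>1$. When $\sigma_b=0$, it contains every $\sigma_w>1$. For standard normals $\xi,\tilde\xi$ with correlation $r$, let

$$
\mathcal C(r)=\big(\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt{q_*}\xi)\phi(\sqrt{q_*}\tilde\xi)\big)/q_* .
$$

In the chaotic phase, $\mathcal C$ has a unique fixed point $c_*\in[0,1)$, and $c_*=0$ exactly when $\sigma_b=0$ (see Lemma 3).

**Definition.** The *depth scale* $N$ and the *variance* $v$ are as follows.

- If $\sigma_b>0$, then $N=k$ and $v=\mathbb E\,\psi(\xi,\eta_1)\psi(\tilde\xi,\eta_2)$, where $(\xi,\tilde\xi)$ has correlation $c_*$ and is independent of $(\eta_1,\eta_2)$.
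- If $\sigma_b=0$, then $N=k^2$ and $v=\frac12\sum_{n\ge0}p_*^{2n}(1-H\chi^n)^2$.

In the first case $v>0$ by Hermite expansion, since $c_*>0$ and $\mathbb E[\psi\mid\xi]$ is not constant. In the second, $v>0$ since $\chi\neq1$, and the series converges since $\chi p_*=\mathcal C'(0)<1$.

**Theorem 3** (*The Law of Trajectory Length*). Suppose $\chi>1$. There is $c>0$ such that the following holds whenever $k,d\to\infty$ with $d\le e^{ck}$.

(a) If $d/N\to\tau\in[0,\infty)$, then

$$
\log\frac{l_d}{\mathbb E\,l_d}\ \Longrightarrow\ \mathcal N\Big(-\frac{v\tau}2,\ v\tau\Big).
$$

(b) If $d/N\to\infty$, then

$$
\frac Nd\,\log\frac{l_d}{\mathbb E\,l_d}\ \longrightarrow\ -\frac v2\quad\text{in probability.}
$$

In particular, in this range $l_d/\mathbb E\,l_d\to1$ in probability if and only if $d=o(N)$.

Some upper limit on depth is necessary. If $\sigma_b>0$, each layer after the first is constant on $[-1,1]^k$ with a fixed positive probability. At fixed width, $l_d$ is therefore eventually zero almost surely.

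The proofs are in the Appendix. In outline, we reweight arc length so that, after division by $\rho_k^d$, it is an exact martingale. Its conditional variance is determined by two points sampled from the current curve. A drift inequality keeps such pairs close to a stable configuration for exponentially many layers. This identifies the quadratic variation, and the martingale central limit theorem then applies.

## 3 Insights from the Growth Law

### 3.1 Biases and Concentration

At a single point of the curve, each layer contributes a relative fluctuation of variance about $\mathbb E\psi^2/k$ (Lemma 2). Whether these fluctuations cancel along the curve depends on the biases.

With biases, two typical points keep correlation $c_*>0$, so they share a fixed fraction of their fluctuations. Without biases, their overlaps have size $k^{-1/2}$. Stretching is an even function of the parameters, so its covariance is quadratic in these overlaps. This supplies the second factor of $1/k$ (Lemma 6).

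Thus a network without biases has an essentially deterministic length for $k\ll d\ll k^2$. That length is governed by $\rho_k$, the finite-width base. Beyond the threshold, and up to depth $e^{ck}$, the typical rate is

$$
\frac1d\log\frac{l_d}{\sqrt k}=\log\rho_k-\frac{v+o_{\mathbb P}(1)}{2N}.
$$

### 3.2 Transitions

Raghu et al. relate transitions to length assuming that neurons are saturated except during very brief switches. That assumption is not needed. Let $\mathcal T_{d+1}$ count the pairs $(i,t)$ at which the input to neuron $i$ of layer $d+1$ equals $\pm1$.

**Corollary 1** (*Transitions and Length*). For all sufficiently large $k$ and all $d\ge1$,

$$
\mathbb E\,\mathcal T_{d+1}=\frac{2\sigma_w\,e^{-1/(2q_*)}}{\pi\sqrt{q_*}}\;k\,\Lambda(x)\,\rho_k^{\,d}\,\big(1+O(\theta^d+k^{-1/2})\big).
$$

## 4 Discussion

In the chaotic phase, exponential growth of length is a property of typical hard tanh networks, and its rate and fluctuations can be computed. Theorems 2 and 3 fix the initialization scales and require the width to be large in terms of them. They do not describe scales that grow with the width, where only Theorem 1 applies. The law of the length at $\chi=1$, and its behavior during training, are natural next questions.

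## References

- P. Baxendale and T. E. Harris. Isotropic stochastic flows. *Ann. Probab.* 14, 1986.
- A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
- P. Carmona and Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Relat. Fields* 124, 2002.
- F. Comets, T. Shiga and N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 2003.
- S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250, 2025.
- S. Di Lillo, L. Maini and D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738, 2026.
- M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
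- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.
- B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.
- B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. arXiv:1901.09021, 2019.
- R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac-Rice formulas. arXiv:2609.32695, 2026.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. arXiv:1606.05340, 2016.
- I. Price and J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651, 2019.
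- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017. arXiv:1606.05336.
- D. A. Roberts, S. Yaida and B. Hanin. The principles of deep learning theory. arXiv:2106.10165, 2021.

# Appendix

## A Proofs of the Results in Section 2

### A.1 Notation and Preliminary Results

Except in the proof of Theorem 1, $k$ is large. The constants $C,c,\theta$ may change between lines, and may depend on a fixed moment order or tolerance. We write $\|\cdot\|_n$ for the $L^n$ norm. An event is *likely* if it has probability at least $1-Ce^{-ck}$, uniformly in the current state.

Besides Bernstein's inequality, we use three standard results.

**Harris' theorem** (Hairer and Mattingly, 2011). Suppose a Markov kernel $\bar P$ satisfies $\bar P\mathcal V\le\theta\mathcal V+K$ for some $\mathcal V\ge0$. Suppose also that, for some $K'>2K/(1-\theta)$, the measures $\bar P(s,\cdot)$ with $\mathcal V(s)\le K'$ all dominate one measure of mass $c$. Then $\bar P$ has an invariant law $\pi$ with $\pi(\mathcal V)\le K/(1-\theta)$. The operators $\bar P^n-\pi$ decay geometrically for the norm $\sup|g|/(1+\mathcal V)$, with constants depending only on $\theta,K,K',c$.

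**Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). If a martingale difference array has total conditional variance tending in probability to a constant $\sigma^2$, and $\sum_j\mathbb EX_j^4\to0$, then $\sum_jX_j\Rightarrow\mathcal N(0,\sigma^2)$.

**Hermite bound.** Let two jointly Gaussian standard vectors have a cross-covariance matrix of operator norm $r$. Hermite components of different degrees are uncorrelated. If $g,\tilde g$ are functions of the respective vectors with no components of degree below $n$, then $|\mathbb Eg\tilde g|\le r^n\|g\|_2\|\tilde g\|_2$. This follows from Mehler's formula after a singular value decomposition.

*One layer.* Put

$$
y_0=(\sigma_wx/\sqrt m,\ \sigma_b),\qquad y_d=(\sigma_wz^{(d)}/\sqrt k,\ \sigma_b),\qquad w_d=dy_d/dt .
$$

A layer consists of independent standard Gaussian vectors $G_1,\dots,G_k$. With $h_i=\langle G_i,y\rangle$ and $\phi'=\mathbf 1_{(-1,1)}$, it sends a position $y$ and velocity $w$ to

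$$
y^+=\Big(\tfrac{\sigma_w}{\sqrt k}\big(\phi(h_i)\big)_i,\ \sigma_b\Big),\qquad 
w^+=\Big(\tfrac{\sigma_w}{\sqrt k}\big(\phi'(h_i)\langle G_i,w\rangle\big)_i,\ 0\Big).
$$

This chain rule holds for almost every $t$, since a Lipschitz function has zero derivative almost everywhere on a level set.

*States.* The state of $(y,w)$ is $s=(\log q,a)$, where $q=|y|^2$ and $a=\langle y,w\rangle/(|y||w|)$. It lies in the convex set $E_1$ given by $q>0$, $\sigma_b^2\le q\le\bar q$ and $|a|\le1$. Here $\bar q=\max(\sigma_w^2+\sigma_b^2,\max_t|y_0(t)|^2)$.

Write $h_i=\sqrt q\,\xi_i$ and $u_i=\langle G_i,w\rangle/|w|=a\xi_i+\sqrt{1-a^2}\,\eta_i$, with all $\xi_i,\eta_i$ independent standard normals. Then

$$
q^+=\sigma_b^2+\frac{\sigma_w^2}k\sum_i\phi(h_i)^2,\qquad 
S=\frac{\sigma_w^2}k\sum_i\phi'(h_i)u_i^2,\qquad 
D=\frac{\sigma_w^2}k\sum_i\phi'(h_i)h_iu_i\tag{1}
$$

determine the next state, through $|w^+|^2=S|w|^2$ and $a^+=D/\sqrt{q^+S}$.

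Let $p_2(q)=\mathbb E[\xi^2;\,q\xi^2<1]<p(q)$. Direct calculation gives

$$
Q=\sigma_b^2+\sigma_w^2(qp_2+1-p),\qquad Q'=\sigma_w^2p_2,\qquad p'=\frac{p_2-p}{2q}.
$$

In particular $0<qQ'/Q<1$, so $Q(q)/q$ is strictly decreasing. This gives the stated properties of $q_*$ and $\kappa$.

The three means in (1) are $Q$, $\bar S=\sigma_w^2(a^2p_2+(1-a^2)p)$ and $a\sqrt q\,Q'$. Replacing the averages by their means defines the map

$$
Ts=\Big(\log Q,\ aQ'\sqrt{q/(Q\bar S)}\Big),
$$

which fixes $s_*=(\log q_*,0)$.

*Weighted length.* Define

$$
f(s)=\prod_{j\ge0}\sqrt{\bar S(T^js)/\chi},\qquad\text{so that}\qquad \chi f(s)^2=\bar S(s)f(Ts)^2 .\tag{2}
$$

With $s$ the state of $(y,w)$, and $|0|_y=0$, put

$$
|w|_y=f(s)|w|,\qquad \Lambda(x)=\frac1{\sigma_w}\int_0^1|w_0|_{y_0}\,dt .\tag{3}
$$

**Lemma 1** (*The Weight*). Every orbit of $T$ converges to $s_*$, and $DT(s_*)=\operatorname{diag}(\kappa,\kappa/\sqrt\chi)$ has norm below 1. The product (2) converges, is even in $a$, and satisfies $f\ge c$ and $f(s_*)=1$. Each derivative of $\log f$ of positive order is bounded on $E_1$.

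*Proof.* The first coordinate of $T$ has derivative $qQ'/Q<1$. Since $\bar S\ge Q'$, the second has modulus at most $|a|\sqrt{qQ'/Q}$. So for $0<q_0<q_*$, the compact set $\{q\ge q_0\}$ is invariant and is contracted geometrically to $s_*$.

The formula for $DT(s_*)$ is immediate. By the chain rule, each derivative of $T^j$ decays geometrically on this compact set. The series for $\log f$ and its differentiated series therefore converge uniformly there. This settles the case $\sigma_b>0$.

Suppose $\sigma_b=0$ and take $q_0$ small. On $\{q<q_0\}$, the map $T$ differs by $O(q)$ from translation by $(\log\sigma_w^2,0)$. Likewise $\log\bar S$ differs by $O(q)$ from $\log\sigma_w^2$. The same bounds hold for each derivative of these differences.

While an orbit stays in this region, its values $q_j$ grow geometrically, so $\sum_jq_j\le C$. The chain rule then bounds each derivative of $T^j$ up to the exit time. It also bounds the total contribution of these steps to each derivative of $\log f$. The later steps are covered by the compact case. Finally, the factors of (2) before the exit time exceed 1, because $\sigma_w^2>\chi$. Hence $f\ge c$. ∎

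Let $F=|w^+|_{y^+}/(\sqrt\chi\,|w|_y)$ and $\delta=\min(1,|s-s_*|)$.

**Lemma 2** (*Stretch in One Layer*). For fixed $n$ and $\varepsilon>0$, uniformly on $E_1$:

(a) $\|F-1\|_n\le Ck^{-1/2}$, the event $|F-1|\le\varepsilon$ is likely, and $\|q^+/q\|_n+\|q/q^+\|_n\le C$;

(b) $\mathbb EF=1+A/k+O(\delta/k+k^{-3/2})$;

(c) $\big\|F-1-\frac1k\sum_i\psi(\xi_i,\eta_i)\big\|_2\le C(\sqrt{\delta/k}+1/k)$.

*Proof.* Let

$$
\zeta=\Big(q^+/Q-1,\ \ S/\bar S-1,\ \ (D-\mathbb ED)/\sqrt{Q\bar S}\Big).
$$

Since $Q\ge cq$ and $\bar S\ge c$, this is an average of independent centered vectors with uniformly bounded subexponential norms. So $\|\zeta\|_n\le Ck^{-1/2}$, and $|\zeta|\le\varepsilon$ is likely.

The positive moments of $q^+/q$ are bounded because $Q\le Cq$. Also $q^+/q\ge\frac ck\sum_i\min(\xi_i^2,1)$. For $k\ge4n$, the AM–GM and Jensen inequalities give

$$
\mathbb E(q/q^+)^n\le C\big(\mathbb E\min(\xi^2,1)^{-n/k}\big)^k\le C\big(\mathbb E\min(\xi^2,1)^{-1/4}\big)^{4n}\le C .
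$$

By (2), $F=\sqrt{S/\bar S}\,f(s^+)/f(Ts)$. Lemma 1 bounds this by $C\sqrt S\max(q^+/q,q/q^+)^C$. Thus each moment of $F$ is bounded, and the event $|\zeta|>1/2$ contributes only exponentially small errors.

On $|\zeta|\le1/2$, expand $F$ in $\zeta$. By Lemma 1 the coefficients and remainder constants are uniformly bounded, which proves (a). The linear term is an average of independent centered variables $\psi_s(\xi_i,\eta_i)$. They satisfy $\|\psi_s-\psi_{s_*}\|_2\le C\sqrt\delta$, where the square root comes from the indicator in (1). The quadratic term has mean $A(s)/k$, with $A(s)$ bounded on $E_1$ and smooth near $s_*$. The remainder has mean $O(k^{-3/2})$.

It remains to identify $\psi_{s_*}$ and $A(s_*)$. Differentiating (2) twice gives

$$
2\log f(s)=-\frac H{q_*}(q-q_*)+\frac B2(q-q_*)^2-\frac{\chi-\kappa}{\chi-\kappa^2}\,a^2+O(\delta^3)
$$

near $s_*$. At $s=s_*$ we have $\log F=\frac12\log(S/\chi)+\log f(s^+)$, so $\psi_{s_*}=\psi$. At the same state,

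$$
\operatorname{Var}\frac S\chi=\frac{3-p_*}{kp_*},\qquad 
\operatorname{Var}q^+=\frac{\sigma_w^4}k\operatorname{Var}\!\big(\phi(\sqrt{q_*}\xi)^2\big),\qquad 
\frac{\mathbb ED^2}{q_*\chi}=\frac\kappa{kp_*}.
$$

Substituting these into the second-order expansion of $e^{\log F}$ gives $A(s_*)=A$. ∎

*Pairs.* Whenever pairs are considered, we assume $\chi>1$. Two points $(y,w)$ and $(\tilde y,\tilde w)$ passing through the same layer have state $\Sigma=(s,\tilde s,R)$. Here $R$ is the $2\times2$ matrix of inner products of $(y/|y|,w/|w|)$ with $(\tilde y/|\tilde y|,\tilde w/|\tilde w|)$. Let $E_2$ be the set of such states with $y\ne\pm\tilde y$, and let $\Sigma_*=(s_*,s_*,\operatorname{diag}(c_*,0))$.

Define $T$ on $E_2$ by replacing all inner products of $y^+,w^+,\tilde y^+,\tilde w^+$ by their means. This map is continuous. It is smooth near $\Sigma_*$, where the Gram matrix is nonsingular.

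To treat both spaces together, write $\Sigma=s$, $\Sigma_*=s_*$ and $\mathbf F=F$ on $E_1$. Write $\mathbf F=F\tilde F$ on $E_2$. On either space, set

$$
\delta=\min(1,|\Sigma-\Sigma_*|),\qquad Pg(\Sigma)=\mathbb E[\mathbf F\,g(\Sigma^+)] .
$$

The new velocities are likely to be nonzero. If one vanishes, then $\mathbf F=0$, and we omit this event from expectations involving $\Sigma^+$. The argument for $\zeta$ above gives

$$
\big\|\min(1,|\Sigma^+-T\Sigma|)\big\|_n\le Ck^{-1/2},\qquad |\Sigma^+-T\Sigma|\le\varepsilon\ \text{ is likely}.\tag{4}
$$

Define $V=1+|y|^{-1/4}$ on $E_1$, and on $E_2$ define

$$
V=1+|y|^{-1/4}+|\tilde y|^{-1/4}+|\tilde y-y|_y^{-1/4}+|\tilde y+y|_y^{-1/4}.
$$

On each space, $V$ is a continuous function of the state with compact sublevel sets.

**Lemma 3** (*Separation and Convergence*). On both spaces:

(a) $V(\Sigma^+)\le\theta V(\Sigma)+C$ is likely, and $\mathbb E[V(\Sigma^+)^2;\mathbf F>0]\le k^CV(\Sigma)^2$;

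(b) $T$ maps the space into itself, every orbit converges to $\Sigma_*$, and $DT(\Sigma_*)$ has spectral radius below 1.

Moreover, if $\sigma_b=0$ and $(t_1,t_2)=(\chi p_*,p_*)$, then $T$ acts on $R$ by

$$
R_{\alpha\beta}\mapsto\sqrt{t_\alpha t_\beta}\,R_{\alpha\beta}+O(\delta^2).\tag{5}
$$

*Proof.* (a) We treat each term of $V$ separately.

The term $|y|^{-1/4}$ is bounded if $\sigma_b>0$. If $\sigma_b=0$, then $q^+\ge(1-\varepsilon)Q(q)$ is likely, $Q$ is increasing, and $Q(q)/q\to\sigma_w^2>1$ as $q\to0$. This proves the first claim for this term. The second follows from Lemma 2(a). The same applies to $\tilde y$.

Next let $g=\tilde y-y$, $g^+=\tilde y^+-y^+$ and $u_i=\langle G_i,g\rangle/|g|$. Let $g^\sharp$ be the image of $g$ regarded as a velocity at $y$. Since

$$
|\phi(h+r)-\phi(h)-r\phi'(h)|\le|r|\,\mathbf 1\{||h|-1|\le|r|\},
$$

we have

$$
\frac{|g^+-g^\sharp|^2}{|g|^2}\le\frac{\sigma_w^2}k\sum_iu_i^2\,\mathbf 1\{||h_i|-1|\le|g||u_i|\}.
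$$

The density of $h_i$ on $|h|\ge1/2$ is bounded uniformly in $q$. So the mean of the right side tends to zero uniformly as $|g|\to0$.

Given $\varepsilon$, there is therefore $r_0>0$ such that, for $|g|\le r_0$, the following are likely:

$$
|g^+-g^\sharp|\le\varepsilon|g|,\qquad |g^\sharp|\ge c|g|,\qquad |g^\sharp|_{y^+}\ge(1-\varepsilon)\sqrt\chi\,|g|_y .
$$

The constant $c$ in the middle inequality does not depend on $\varepsilon$. Since $\log f$ is Lipschitz in $a$, a small enough $\varepsilon$ gives $|g^+|_{y^+}\ge\chi^{1/4}|g|_y$.

For $|g|\ge r_0$, the quantity $\mathbb E(\phi(\tilde h_i)-\phi(h_i))^2$ is continuous and positive on a compact set of covariance matrices, in which we allow $q=0$ or $\tilde q=0$. So $|g^+|_{y^+}\ge c$ is likely. This proves the first claim for the term $|g|_y^{-1/4}$.

If $\mathbf F>0$, some $i$ has $|h_i|<1$, and for that $i$,

$$
|g^+|\ge\sigma_wk^{-1/2}\min(|g||u_i|,\ 1-|h_i|).
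$$

As $|g|\le C$, on this event

$$
(|g|/|g^+|)^{3/4}\le Ck^{3/8}\sum_i\big(|u_i|^{-3/4}+||h_i|-1|^{-3/4}\big).
$$

The right side has mean $O(k^{11/8})$. The ratio of the weights $f$ before and after the layer is at most $C\max(q/q^+,q^+/q)^C$. Hölder's inequality with exponents $3/2$ and $3$ now gives the second claim.

For the term with $\tilde y+y$, replace $\tilde y$ by $-\tilde y$ and use oddness of $\phi$ if $\sigma_b=0$. If $\sigma_b>0$, use $|\tilde y^++y^+|\ge2\sigma_b$.

(b) Lemma 1 covers $E_1$. On $E_2$, let $k\to\infty$ in (a) and (4). Since sublevel sets are closed, $T\Sigma\in E_2$ and $V(T\Sigma)\le\theta V(\Sigma)+C$. So $V$ is bounded along each orbit.

Hermite expansion gives $\mathcal C(r)=\sigma_b^2/q_*+\sum_{n\text{ odd}}b_nr^n$, with $b_n\ge0$, $\mathcal C(1)=1$ and $\mathcal C'(1)=\chi$. Thus $\mathcal C$ is increasing on $[-1,1]$ and strictly convex on $[0,1]$. If $\sigma_b=0$, this already forces $\chi>1$.

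When $\chi>1$, there is exactly one fixed point $c_*$ in $[0,1)$. It is zero exactly when $\sigma_b=0$, and $J=\mathcal C'(c_*)<1$. There is no fixed point in $(-1,0)$, since $r^n>r$ there for odd $n\ge3$.

Along an orbit, $s$ and $\tilde s$ tend to $s_*$, so $R_{11}$ is mapped to $\mathcal C(R_{11})+o(1)$. The compact set $\Omega$ of its limit points therefore satisfies $\mathcal C(\Omega)=\Omega$. It excludes $\pm1$, because $V$ is bounded. By monotonicity, its minimum and maximum are fixed points. Hence $R_{11}\to c_*$.

The mean $\mathbb E\langle y^+,\tilde y^+\rangle$ is a smooth function of $(q,\tilde q,\langle y,\tilde y\rangle)$ near $(q_*,q_*,c_*q_*)$. Its derivative in the last variable is $J$ at that point. The other three mean cross products are its derivatives in the direction $w$, the direction $\tilde w$, and both. So as $(s,\tilde s,R_{11})\to(s_*,s_*,c_*)$,

$$
\begin{aligned}
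R_{21}&\mapsto(J/\sqrt\chi+o(1))R_{21}+O(|a|),\\
R_{12}&\mapsto(J/\sqrt\chi+o(1))R_{12}+O(|\tilde a|),\\
R_{22}&\mapsto(J/\chi+o(1))R_{22}+O\big((|a|+|R_{21}|)(|\tilde a|+|R_{12}|)\big).
\end{aligned}
$$

These three entries therefore tend to zero. The matrix $DT(\Sigma_*)$ is triangular, with diagonal entries among $\kappa,\ \kappa/\sqrt\chi,\ J,\ J/\sqrt\chi,\ J/\chi$. This proves (b).

If $\sigma_b=0$, then $J=\sigma_w^2p_*^2=\chi p_*$. Also $\mathbb E\langle y^+,\tilde y^+\rangle$ vanishes whenever $\langle y,\tilde y\rangle=0$. So the first-order terms in $s,\tilde s$ vanish, which gives (5). ∎

**Lemma 4** (*Drift*). On each space there is a function $U$, independent of $k$, such that

$$
c\,\delta^4V\le U\le CV,\qquad V\le C(1+U),\qquad PU\le\theta U+Ck^{-2}.
$$

*Proof.* By Lemma 3(b), we can choose a norm and a closed ball $\mathcal B$ of radius $r_0$ about $\Sigma_*$ on which $T$ is $\theta$-Lipschitz. Fix $1<\gamma<1/\theta$ and let

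$$
\mathcal W(\Sigma)=\sum_{j\ge0}\gamma^j\min(\|T^j\Sigma-\Sigma_*\|,r_0).
$$

Every orbit enters the interior of $\mathcal B$, so the series converges locally uniformly. Thus $\mathcal W$ is continuous. It is Lipschitz on $\mathcal B$, and satisfies $\mathcal W\ge c\delta$ and $\mathcal W\circ T\le\mathcal W/\gamma$.

Take $C_0$ large. Put $K=\{V\le C_0+1\}\supset\mathcal B$, and define

$$
\overline{\mathcal W}=\min(\mathcal W,\max_K\mathcal W),\qquad V_0=(V-C_0)_+ .
$$

On the likely event of Lemma 3(a), $V_0(\Sigma^+)\le\theta V_0(\Sigma)$. By Hölder's inequality and the moment bound in that lemma, the complement contributes at most $Ce^{-ck}V$ to $PV_0$. Since $\mathbb E\mathbf F\to1$ uniformly, enlarging $\theta$ gives

$$
PV_0\le\theta V_0+Ck^{-2}.
$$

For $\Sigma\in\mathcal B$, we have $\overline{\mathcal W}(\Sigma^+)\le\mathcal W(\Sigma)/\gamma+C\min(1,|\Sigma^+-T\Sigma|)$. Here we apply (4) and the inequality $(r+r')^4\le\gamma r^4+Cr'^4$.

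For $\Sigma\in K\setminus\mathcal B$, we have $\mathcal W\ge c$. Continuity near the compact set $T(K)$, together with (4), makes $\overline{\mathcal W}(\Sigma^+)^4\le\gamma^{-2}\mathcal W(\Sigma)^4$ likely.

For $\Sigma\notin K$, we have $V_0\ge1$, while $\overline{\mathcal W}$ is bounded.

In all three cases,

$$
P\overline{\mathcal W}^4\le\gamma^{-1}\overline{\mathcal W}^4+Ck^{-2}+C_1V_0 .
$$

So $U=\overline{\mathcal W}^4+2C_1V_0/(1-\theta)$ satisfies the drift inequality. The comparisons with $V$ follow by considering $V\le2C_0$ and $V>2C_0$ separately. ∎

On $E_1$, Lemma 2(b) gives $P1=e^{O(1/k)}$. Hence $P^i1\le e^{C(n-i)/k}P^n1$ for $i\le n$. Iterating Lemma 4 gives $P^nU\le\theta^nU+Ck^{-2}\sum_{j<n}\theta^jP^{n-1-j}1$. After enlarging $\theta$, we obtain

$$
P^nU\le(\theta^nU+Ck^{-2})\,P^n1\qquad\text{on }E_1,\text{ for all }n.\tag{6}
$$

**Lemma 5** (*An Exact Eigenfunction*). There are $\lambda=1+A/k+O(k^{-3/2})$ and $\omega:E_1\to(0,\infty)$ with $P\omega=\lambda\omega$ and

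$$
|\log\omega|\le\frac Ck\log(kV),\qquad |\omega-1|\le C\,\frac{\log k}k\,V^{1/8}.\tag{7}
$$

*Proof.* Let $\nu=1/P1$ and $\bar P=\nu P$. We apply Harris' theorem with $\mathcal V=k^2U$. Lemma 4 gives the drift condition with constants independent of $k$. A fixed sublevel set of $\mathcal V$ lies in $\{\delta\le Ck^{-1/2}\}$, so we need a common minorant on that set.

The quantities (1) are fixed functions of the pairs $(h_i,u_i)$. These pairs are independent centered Gaussians with covariance

$$
\mathsf C_s=\begin{pmatrix}q&a\sqrt q\\a\sqrt q&1\end{pmatrix}.
$$

Let $\hat{\mathsf C}$ be their empirical second-moment matrix. The log-likelihood ratio of $s$ to $s_*$ is

$$
-\frac k2\operatorname{tr}\big[(\mathsf C_s^{-1}-\mathsf C_{s_*}^{-1})(\hat{\mathsf C}-\mathsf C_{s_*})\big]+O(k\delta^2).
$$

Let $\mathcal E$ be the event that $\hat{\mathsf C}$ and the quantities (1) are within $C_2k^{-1/2}$ of their means under $s_*$. For large $C_2$, it has probability at least $1/2$ under $s_*$. On $\mathcal E$, the likelihood ratio is at least $c$, and $F\ge1/2$. So $\bar P(s,\cdot)\ge c\,\mathbb P_{s_*}(s^+\in\cdot\,,\ \mathcal E)$, as required.

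We obtain an invariant law $\pi$ with $\pi(U)\le Ck^{-2}$. Hence $\pi(\delta)\le Ck^{-1/2}$, and Lemma 2(b) gives

$$
\pi(\nu)=1-A/k+O(k^{-3/2}).
$$

The operator $\mathsf G=\sum_{n\ge0}(\bar P^n-\pi)$ is bounded in the weighted norm, uniformly in $k$. It satisfies $\pi\mathsf G=0$ and $(I-\bar P)\mathsf G=I-\pi$.

For $|\lambda-1/\pi(\nu)|\le1/k$, we have $\sup|1-\lambda\nu|\le C/k$. A Neumann series therefore solves

$$
\omega_\lambda=1+\mathsf G\big((1-\lambda\nu)\omega_\lambda\big).
$$

The solution is continuous in $\lambda$, with $\pi(\omega_\lambda)=1$ and $|\omega_\lambda-1|\le C(1+k^2U)/k$. Applying $I-\bar P$ shows that $P\omega_\lambda=\lambda\omega_\lambda$ as soon as $\lambda\pi(\nu\omega_\lambda)=1$. Now

$$
\pi(\nu\omega_\lambda)=\pi(\nu)+\pi\big((\nu-1)(\omega_\lambda-1)\big)=\pi(\nu)+O(k^{-2}).
$$

The intermediate value theorem gives such a $\lambda$, with $\lambda=1/\pi(\nu)+O(k^{-2})$. Put $\omega=\omega_\lambda$.

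Given $s$, take $n=\lceil C\log(kV(s))\rceil$, so that $k^2\theta^nU(s)\le1$. By (6),

$$
\omega(s)=\lambda^{-n}P^n\omega(s)=\lambda^{-n}P^n1(s)\,(1+O(1/k))=e^{O(n/k)} .
$$

This proves positivity and the first bound in (7). The second follows from $|e^r-1|\le|r|e^{|r|}$. ∎

Set $\rho_k=\lambda\sqrt\chi$ and $\Delta=F\omega(s^+)/\lambda-\omega(s)$. Then $\mathbb E\Delta=0$. By (7) and Lemma 2(a),

$$
\|\Delta-(F-1)\|_8\le C\,\frac{\log k}k\,V^{1/8},\qquad \|\Delta\|_8\le Ck^{-1/2}V^{1/8}.\tag{8}
$$

**Lemma 6** (*Covariance of Two Points*). On $E_2$, put $e_k=\delta+k^{-1/2}$ and $(H_1,H_2)=(-H,1)$.

(a) If $\sigma_b>0$, then $k\,\mathbb E\Delta\tilde\Delta=v+O(e_k^{1/2}+U)$.

(b) If $\sigma_b=0$, then

$$
k\,\mathbb E\Delta\tilde\Delta=\frac12\sum_{\alpha,\beta}H_\alpha H_\beta R_{\alpha\beta}^2+O(e_k^{5/2}+U),\qquad 
P(R_{\alpha\beta}^2)=t_\alpha t_\beta R_{\alpha\beta}^2+\frac1k+O(e_k^3).
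$$

*Proof.* Outside a fixed neighborhood of $\Sigma_*$, we have $e_k\ge c$ and $U\ge cV$. There the claims follow from (8) and $|R_{\alpha\beta}|\le1$.

Inside a small neighborhood, $V$ is bounded. Lemma 2(c) and (8) give

$$
\Delta=\frac1k\sum_i\psi(\xi_i,\eta_i)+\mathrm{Err},\qquad \|\mathrm{Err}\|_2\le C\sqrt{e_k/k}.
$$

The cross-covariance of $(\xi_i,\eta_i)$ and $(\tilde\xi_i,\tilde\eta_i)$ is $R^\circ=R+O(\delta|R|)$. The expectation $\mathbb E\psi\tilde\psi$ is smooth in $R^\circ$ near $\operatorname{diag}(c_*,0)$, since the Gaussian density is smooth there. Cauchy–Schwarz now proves (a).

For (b), note that $|R^\circ|\le C\delta$. The quantities (1) are unchanged when all the $\xi_i,\eta_i$ change sign together. So $\Delta$, $\psi$ and $\mathrm{Err}$ are centered and even, and have no Hermite components of degree below 2. By the Hermite bound, terms containing an error contribute $O(\delta^2e_k^{1/2}/k)$ to $\mathbb E\Delta\tilde\Delta$.

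We have $\mathbb E\psi\xi\eta=0$ and $\mathbb E\psi(\eta^2-1)=1$. Using $\mathbb E[g(\sqrt q\xi)(\xi^2-1)]=2q\frac d{dq}\mathbb Eg(\sqrt q\xi)$, we also have

$$
\mathbb E\psi(\xi^2-1)=\tfrac12(\kappa/\chi-1)-H\kappa=-H .
$$

The degree-two part of $\psi$ is thus $\frac12[H_1(\xi^2-1)+H_2(\eta^2-1)]$. It contributes $\frac12\sum H_\alpha H_\beta(R^\circ_{\alpha\beta})^2$ to $\mathbb E\psi\tilde\psi$. Higher degrees contribute $O(\delta^4)$. This proves the first formula.

For the second, normalize the relevant inner product in the next layer by the root mean square norms of its two vectors. The result is an average of $k$ independent variables, with mean given by (5). At $\Sigma_*$, each summand is a product of two independent centered variables of variance 1. So the average has variance $(1+O(\delta))/k$ and $L^n$ norm $O(e_k)$. Its second moment is $t_\alpha t_\beta R_{\alpha\beta}^2+1/k+O(e_k^3)$.

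Passing to the actual norms, and inserting $\mathbf F$, multiplies its square by $1+O_{L^n}(k^{-1/2})$ on a likely event. This changes the expectation by $O(k^{-1/2}e_k^2)=O(e_k^3)$. The complementary event contributes an exponentially small amount. ∎

### A.2 Proof of Theorem 1

Let $w_\perp$ be the component of $w$ perpendicular to $y$. Then $\langle G_i,w\rangle$ equals $|w_\perp|\eta_i$ plus a fixed multiple of $h_i$.

Condition on $h$. This fixes $y^+$ and the set $\mathcal A$ of unsaturated neurons. Let $n=|\mathcal A|$, let $\eta_{\mathcal A}$ be $(\eta_i)$ with coordinates outside $\mathcal A$ set to zero, and let $\Pi$ be the projection perpendicular to $y^+$. Translating a symmetric random vector cannot lower its expected norm. Hence

$$
\mathbb E\big[|w^+_\perp|\ \big|\ h\big]\ge\frac{\sigma_w}{\sqrt k}\,|w_\perp|\;\mathbb E\big[|\Pi\eta_{\mathcal A}|\ \big|\ h\big].
$$

Suppose $n\ge1$. Saturated outputs have modulus 1, so the part of $y^+/|y^+|$ supported on $\mathcal A$ has squared norm at most $n/k$. The direction of $\eta_{\mathcal A}$ is uniform and independent of its norm. Its squared cosine with $y^+$ therefore has mean at most $1/k$. Using $\sqrt{1-r}\ge1-r$, we get

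$$
\mathbb E\big[|\Pi\eta_{\mathcal A}|\ \big|\ h\big]\ge(1-1/k)\,\mathbb E\big[|\eta_{\mathcal A}|\ \big|\ h\big].
$$

This is also true when $n=0$.

Since $|y|^2\le\sigma_w^2+\sigma_b^2$, the count $n$ stochastically dominates $\mathrm{Bin}(k,\bar p)$. So $\mathbb E|w_\perp^+|\ge\Gamma|w_\perp|$. Iterate and integrate over $t$, using $|(w_0)_\perp|\ge\sigma_w|\dot x_\perp|/\sqrt m$ and $l_d=\frac{\sqrt k}{\sigma_w}\int|w_d|\,dt$. ∎

### A.3 Proof of Theorem 2

Let $s_d(t)$ be the state in layer $d$. Let $g$ be a function on $E_1$ with $|g-g(s_*)|\le C\delta$. By the definition of $P$,

$$
\mathbb E\int|w_d|_{y_d}\,g(s_d)\,dt=\chi^{d/2}\int|w_0|_{y_0}\,P^dg(s_0)\,dt .
$$

The initial states lie in a compact set, on which $U$ is bounded. By (6) and Jensen's inequality,

$$
P^dg(s_0)=\big(g(s_*)+O(\theta^{d/4}+k^{-1/2})\big)P^d1(s_0).
$$

By (6), (7) and $V\le C(1+U)$,

$$
\lambda^d\omega(s_0)=P^d\omega(s_0)=\big(1+O(k^{-1}\log k)\big)P^d1(s_0).
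$$

Also $\omega(s_0)=1+O(k^{-1}\log k)$. Renaming $\theta$, we conclude that

$$
\mathbb E\int|w_d|_{y_d}\,g(s_d)\,dt=\sigma_w\Lambda(x)\rho_k^d\,\big(g(s_*)+O(\theta^d+k^{-1/2})\big).\tag{9}
$$

Lemma 1 allows $g=1/f$, which gives the formula for $\mathbb E\,l_d$. The same estimates show that $\lambda=\lim_d(P^d1(s_*))^{1/d}$, which does not depend on the trajectory. ∎

### A.4 Proof of Theorem 3

Let $L_j=\int|w_j|_{y_j}\,dt$. When $L_j>0$, let $\mu_j$ be the probability measure $|w_j|_{y_j}\,dt/L_j$. Write $\langle\Phi\rangle_j$ for the average of a function of the pair state under $\mu_j\otimes\mu_j$. Let $\mathcal F_j$ be generated by the first $j$ layers, and put

$$
Z_j=\frac{L_{j+1}}{\sqrt\chi\,L_j}=\mu_j(F).
$$

On a trajectory, the set of $t$ for which $x(t)$ lies in a given ball of radius $r$ has measure at most $Cr$. Hence $\langle V\rangle_0\le C$. By Lemma 3(a) and Fubini's theorem, $\mu_j\otimes\mu_j$-almost every pair then lies in $E_2$, almost surely. For $\Phi\ge0$,

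$$
\mathbb E\big[Z_j^2\langle\Phi\rangle_{j+1}\mid\mathcal F_j\big]=\langle P\Phi\rangle_j .\tag{10}
$$

**Step 1: sampled pairs stay near $\Sigma_*$.** For fixed $\varepsilon>0$,

$$
|Z_j-1|\le\varepsilon/2+\mu_j\big(|F-1|\,\mathbf 1\{|F-1|>\varepsilon/2\}\big).
$$

Lemma 2(a), Cauchy–Schwarz and Markov's inequality give $\mathbb P(|Z_j-1|>\varepsilon\mid\mathcal F_j)\le Ce^{-ck}$. Choose $\varepsilon$ so that $\theta(1-\varepsilon)^{-2}<1$, with $\theta$ from Lemma 4. Define

$$
\mathcal G_j=\{|Z_i-1|\le\varepsilon\text{ for }i<j,\ \ \langle V\rangle_i\le e^k\text{ for }i\le j\}\in\mathcal F_j .
$$

By (10) and Lemma 4,

$$
\mathbb E\big[\langle U\rangle_{j+1};\ \mathcal G_j,\ |Z_j-1|\le\varepsilon\big]\le(1-\varepsilon)^{-2}\big(\theta\,\mathbb E[\langle U\rangle_j;\mathcal G_j]+Ck^{-2}\big).
$$

By induction, both sides are bounded uniformly in $j$. Markov's inequality then gives $\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le Ce^{-ck}$. So $\mathbb P(\mathcal G_d)\to1$, provided the constant $c$ in the theorem is small enough.

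The same induction, with Jensen's inequality and a larger $\theta$, gives for $0<r\le4$

$$
\mathbb E[\langle U\rangle_j;\mathcal G_j]\le C(\theta^j+k^{-2}),\qquad 
\mathbb E[\langle e_k^r\rangle_j;\mathcal G_j]\le C(\theta^{rj/4}+k^{-r/2}).\tag{11}
$$

In particular $\mathbb E[\langle V\rangle_j;\mathcal G_j]\le C$.

**Step 2: the martingale.** By (7) and Jensen's inequality,

$$
|\log\mu_j(\omega)|\le\frac Ck\log\big(k\langle V\rangle_j\big).\tag{12}
$$

So $c\le\mu_j(\omega)\le C$ on $\mathcal G_j$. Put

$$
M_j=\rho_k^{-j}L_j\,\mu_j(\omega),\qquad X_j=\mathbf 1_{\mathcal G_j}\,\frac{\mu_j(\Delta)}{\mu_j(\omega)} .
$$

The $X_j$ are martingale differences, and $M_{j+1}=M_j(1+X_j)$ on $\mathcal G_j$. On $\mathcal G_{j+1}$,

$$
1+X_j=\frac{Z_j\,\mu_{j+1}(\omega)}{\lambda\,\mu_j(\omega)}\ge c .
$$

By (8) and (11), $\mathbb EX_j^8\le Ck^{-4}$. The conditional variance is

$$
\sigma_j^2=\mathbb E[X_j^2\mid\mathcal F_j]=\mathbf 1_{\mathcal G_j}\,\frac{\langle\mathbb E\Delta\tilde\Delta\rangle_j}{\mu_j(\omega)^2}.
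$$

Lemma 6 and (11), with $R_{\alpha\beta}^2\le\delta^2$ when $\sigma_b=0$, give

$$
\sum_{j<d}\mathbb E\sigma_j^2\le C(1+d/N).\tag{13}
$$

**Step 3: the quadratic variation.** We claim that

$$
\sum_{j<d}\sigma_j^2=\frac{vd}N+o_{\mathbb P}(1+d/N).\tag{14}
$$

We first remove the denominator $\mu_j(\omega)^2$. Where $\langle V\rangle_j\le k^2$, it equals $1+O(k^{-1}\log k)$ by (12). The rest of $\mathcal G_j$ contributes at most

$$
Ck^{-1}\,\mathbb E\big[\langle V\rangle_j^{1/4};\ \mathcal G_j,\ \langle V\rangle_j>k^2\big]\le Ck^{-5/2}
$$

per layer in expectation, by (8). In view of (13), both errors are allowed in (14).

If $\sigma_b>0$, Lemma 6(a) and (11) show that the remaining sum is $vd/k+O_{\mathbb P}(k^{-1}+dk^{-5/4})$. This proves (14) in that case.

Suppose $\sigma_b=0$. Fix $\Phi=R_{\alpha\beta}^2$ and let

$$
Y_j=\mathbf 1_{\mathcal G_j}\iint\mathbf F\,\Phi(\Sigma^+)\,d\mu_j\,d\mu_j=\mathbf 1_{\mathcal G_j}Z_j^2\langle\Phi\rangle_{j+1}.
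$$

By (4) and (5), $\mathbb E[\mathbf F^2\Phi(\Sigma^+)^2]\le Ce_k^4$. Jensen's inequality and (11) then give $\mathbb EY_j^2\le C(\theta^j+k^{-2})$. Orthogonality of martingale differences yields

$$
\sum_{j<d}\big(Y_j-\mathbb E[Y_j\mid\mathcal F_j]\big)=O_{\mathbb P}\big(\sqrt{1+d/k^2}\big).
$$

Since $\|(Z_j-1)\mathbf 1_{\mathcal G_j}\|_2\le Ck^{-1/2}$, Cauchy–Schwarz also gives

$$
\mathbb E\big[|Y_j-\langle\Phi\rangle_{j+1}|;\mathcal G_{j+1}\big]\le Ck^{-1/2}(\theta^{j/2}+k^{-1}).
$$

By (10) and Lemma 6(b), on $\mathcal G_j$,

$$
\mathbb E[Y_j\mid\mathcal F_j]=t_\alpha t_\beta\langle\Phi\rangle_j+1/k+O(\langle e_k^3\rangle_j).
$$

Sum over $j<d$, and use (11) and $0\le\Phi\le1$. On $\mathcal G_d$ we obtain

$$
(1-t_\alpha t_\beta)\sum_{j<d}\langle R_{\alpha\beta}^2\rangle_j=\frac dk+O_{\mathbb P}(1+dk^{-3/2}).
$$

Insert this into the first formula of Lemma 6(b). The sum of the numerators of $\sigma_j^2$ becomes

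$$
\frac d{2k^2}\sum_{\alpha,\beta}\frac{H_\alpha H_\beta}{1-t_\alpha t_\beta}+O_{\mathbb P}(k^{-1}+dk^{-9/4}).
$$

Expanding the geometric series gives

$$
\frac12\sum_{\alpha,\beta}\frac{H_\alpha H_\beta}{1-t_\alpha t_\beta}=\frac12\sum_{n\ge0}(H_1t_1^n+H_2t_2^n)^2=v .
$$

This proves (14).

**Step 4: taking logarithms.** Split according to whether $|X_j|\le k^{-1/4}$. The eighth-moment bound gives

$$
\mathbb E|X_j|^3\le k^{-1/4}\mathbb EX_j^2+Ck^{-11/4},\qquad \mathbb EX_j^4\le k^{-1/2}\mathbb EX_j^2+Ck^{-3}.
$$

By (13), both sums over $j<d$ are $o(1+d/N)$. In particular, the martingale $\sum_{j<d}(X_j^2-\sigma_j^2)$ is $o_{\mathbb P}(1+d/N)$.

On $\mathcal G_d$ we have $1+X_j\ge c$, so $\log(1+X_j)=X_j-X_j^2/2+O(|X_j|^3)$. With (14), this gives

$$
\log\frac{M_d}{M_0}=\sum_{j<d}X_j-\frac{vd}{2N}+o_{\mathbb P}(1+d/N).\tag{15}
$$

Finally, on $\mathcal G_d$,

$$
\frac{l_d}{\sqrt k\,\Lambda(x)\rho_k^d}=\frac{M_d}{M_0}\cdot\frac{\mu_0(\omega)\,\mu_d(1/f)}{\mu_d(\omega)} .
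$$

The last factor tends to 1 in probability, by (11), (12) and $|1/f-1|\le C\delta$. By Theorem 2, (15) therefore also holds with $\log(l_d/\mathbb E\,l_d)$ on the left.

If $d/N\to\tau$, then (14) and $\sum_j\mathbb EX_j^4\to0$ give $\sum_jX_j\Rightarrow\mathcal N(0,v\tau)$. This proves (a).

If $d/N\to\infty$, then (13) gives $\sum_jX_j=O_{\mathbb P}(\sqrt{d/N})=o_{\mathbb P}(d/N)$. This proves (b). ∎

## B Proof of the Result in Section 3

**Proof of Corollary 1.** We count crossings by the Kac–Rice method, used for ReLU networks by Hanin and Rolnick (2019) and Özkan and Hirsch (2026).

Condition on $\mathcal F_d$. For $r>0$, let $n(r)$ be the expected number of $t$ with $|\langle G_1,y_d(t)\rangle|=r$. By the area formula for Lipschitz functions, for almost every $r$,

$$
n(r)=\int|w_d|\,g_r(s_d)\,dt,\qquad 
g_r(s)=\frac{2e^{-r^2/(2q)}}{\sqrt{2\pi q}}\ \mathbb E\Big|\frac{ar}{\sqrt q}+\sqrt{1-a^2}\,\eta\Big| .
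$$

The right side is continuous in $r>0$ by dominated convergence. Substituting $G_1=rG$ in the Gaussian integral shows that $r^{-(k+1)}n(r)$ is nonincreasing. A monotone function that agrees almost everywhere with a continuous one agrees with it everywhere. So the formula holds at $r=1$.

The function $g_1/f$ is bounded on $E_1$ and smooth near $s_*$. Its value at $s_*$ is $2e^{-1/(2q_*)}/(\pi\sqrt{q_*})$. Apply (9) to this function and sum over the $k$ neurons. ∎
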